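\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\avg}{\frac1M\sum_m}
\newcommand{\algo}{\textnormal{ShiftSEA}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Minimax Regret of Federated Online Learning:\\ Linear Speedup in $\tilde{\mathcal O}(\sqrt{MT})$ Rounds by Random Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online federated learning, $M$ clients make decisions for $T$ steps and may synchronize only $R$ times. Sahu, Jawanpuria and Sharma studied this problem for smooth convex losses and a stochastically extended adversary. Under mild temporal variation, and assuming that no projection is ever needed, they obtained regret $\mathcal O(\sqrt{T/M})$ with $\mathcal O((MT)^{3/4})$ synchronizations. We determine the dimension-free minimax regret up to absolute constants, jointly in $M$, $T$, $R$, the smoothness, the noise, and the spatial and temporal heterogeneity. There are three cases. (1) Against an oblivious adversary, linear speedup takes $\Theta(\sqrt{MT}\log(2+T/M))$ synchronizations. The algorithm shifts its communication schedule by one random offset, and it needs no bound on spatial heterogeneity. (2) If the adversary is adaptive, or the schedule is deterministic, it takes $\Theta(\min\{T,(MT)^{3/4}\})$. Both results allow projections when the comparator lies far enough inside the feasible set. (3) Without that condition, it takes $\Theta(T)$. The lower bounds allow unlimited message sizes and data-dependent schedules.
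\end{abstract}

\section{Introduction}
\paragraph*{Parallel Online Learning.}
With $M$ independent streams of data, one hopes to reduce the regret per stream from $\sqrt T$ to $\sqrt{T/M}$. This is called linear speedup. For smooth losses drawn from one fixed distribution, minibatching achieves it with $\mathcal O(\sqrt{MT})$ communication rounds \cite{dekel}. In offline optimization, the min-max rate under intermittent communication is known up to logarithms for homogeneous clients \cite{woodworth}, and recent work treats interpolation \cite{novoselov} and second-order heterogeneity \cite{patel26}. All of these results concern distributions that do not change over time.

\paragraph*{Changing Distributions.}
For adversarial losses the known results are mostly negative. When each client is charged only for its own losses and sees exact gradients, collaboration does not improve the worst-case regret \cite{patel23}. When a client is charged for the global loss on a constrained domain, $R$ rounds force regret $\Omega(T/\sqrt R)$ \cite{wan}. Sparse networks and compressed messages likewise multiply the $\sqrt T$ term \cite{yang}.

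\paragraph*{Online Federated Learning with SEA.}
The stochastically extended adversary (SEA) \cite{sachs,chen23} chooses a distribution at each step, from which the loss is then sampled. Sahu, Jawanpuria and Sharma \cite{fedsea} brought this model to federated learning. Their algorithm FedSEA is local SGD with periodic averaging. It achieves linear speedup with $\mathcal O((MT)^{3/4})$ rounds when the temporal variation is at most the averaged gradient noise. Their analysis bounds the spatial heterogeneity and assumes that the iterates never leave the feasible set. They prove no lower bound, and they list projections and dynamic regret as open problems.

\paragraph*{This Work.}
We ask how much communication parallelization requires in this model, and we answer the question for smooth convex losses. Our contributions are as follows.
\begin{itemize}
\item \textbf{Minimax Regret:} Theorem~\ref{thm:main} gives upper and lower bounds that match up to absolute constants in all the parameters. Table~\ref{tab} shows what they imply for linear speedup.
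\item \textbf{Benefit of Random Synchronization:} Against an oblivious adversary, our algorithm \algo{} has the regret of a fully centralized learner plus an \emph{additive} term of order $\tau\log(2\tau)$, where $\tau=T/R$ (Theorem~\ref{thm:shift}). This holds in every dimension and for arbitrarily dissimilar clients. Changing distributions thus cost one logarithmic factor in communication over i.i.d.\ minibatching, and this factor is necessary. The guarantee extends to dynamic regret (Corollary~\ref{cor:dyn}).
\item \textbf{Effect of Projections:} Projections cost nothing if a gradient step from the comparator is feasible. On general convex sets, no algorithm can retain the guarantee of FedSEA.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
& Setting & Rounds for regret $\mathcal O(\sqrt{T/M})$\\
\midrule
FedSEA \cite{fedsea} & projections never active & $\mathcal O((MT)^{3/4})$\\
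This work (A) & oblivious adversary & $\Theta(\sqrt{MT}\log(2+T/M))$\\
This work (B) & adaptive adversary or deterministic schedule & $\Theta(\min\{T,(MT)^{3/4}\})$\\
This work (C) & general constraints & $\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{Communication needed in the regime of mild temporal variation (Corollary~\ref{cor:rounds}). Settings (A) and (B) are unconstrained or, more generally, satisfy Assumption~\ref{as:int}.}
\label{tab}
\end{table}

\paragraph*{Related Techniques.}
A gap between oblivious and adaptive adversaries is known for online learning with few switches \cite{chen20,sherman}, where randomly shifted grids go back to \cite{kalai}. There the learner sees each loss at once, and the oblivious bounds of \cite{sherman} depend on the dimension. Our learner faces the different obstacle of missing information. Random reporting with an unbiased correction is used in distributed counting \cite{huang}, and random communication times are used offline in \cite{proxskip}. We also borrow small-loss arguments \cite{srebro}, the virtual average iterate \cite{stich,fedsea}, and Robinson's normal map \cite{robinson}. The main new ingredients are a multiscale correction applied after each synchronization and a hard instance that matches it.

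\section{Preliminaries and Problem Setup}
\paragraph*{Federated Learning in the SEA Environment.}
Let $\X\subseteq\mathbb R^d$ be closed and convex with $0\in\X$, and let $\Pi$ be the Euclidean projection onto $\X$. At step $t\in[T]$, client $m\in[M]$ plays $x_{t,m}\in\X$ and the adversary selects a distribution $D_{t,m}$. The client then receives $\xi_{t,m}\sim D_{t,m}$. Given the past and the chosen distributions, the $M$ samples are independent. For a fixed loss $f$, write
\[
f_{t,m}(x)=\E_{\xi\sim D_{t,m}}f(x,\xi),\qquad f_t=\avg f_{t,m}.
\]
An \emph{oblivious} adversary fixes all the distributions in advance. An \emph{adaptive} adversary sees all earlier plays, samples and synchronization times.

\paragraph*{Communication.}
The clients synchronize at the end of the steps in a set $S\subseteq[T-1]$ with $|S|\le R$, called the schedule. Put $\tau=T/R$. The schedule may depend on all the data generated so far and on a shared random seed. The \emph{view} of client $m$ at step $t$ consists of its own earlier samples and of everyone's samples up to the last synchronization. The play $x_{t,m}$ may be any measurable function of this view, the seed and $S\cap[t-1]$. Our lower bounds hold in this generality. Our algorithms use only one stochastic gradient per client and step, evaluated at the played point.

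\paragraph*{Performance Metric.}
We use the network regret of \cite{fedsea}, with a comparator of norm at most $D$ as in \cite{patel23}:
\[
\Reg=\sum_{t=1}^T\Big(\avg f_t(x_{t,m})-f_t(x^*)\Big),\qquad
x^*\in\operatorname*{arg\,min}_{x\in\X,\ \|x\|\le D}\ \sum_{t=1}^Tf_t(x).
\]

\paragraph*{Proposed Algorithm.}
Sequences indexed by $[T]$ are extended by zero to $\mathbb Z$, and we write $v(s,s']=\sum_{s<t\le s'}v_t$. Algorithm~\ref{alg} has three parts. The anchor $z_s$ runs minibatch SGD. After each synchronization, and for each dyadic length $b_i$, the clients add a \emph{pulse} that lasts $b_i$ steps and points against the sum of the last $b_i$ global gradients. Optional local steps cover the time scales below $b$.

\begin{algorithm}[h]
\caption{\algo}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} powers of two $1\le b\le\tau$, step sizes $\eta>0$ and $\gamma\ge0$, smoothness $L$
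\State Set $k=\log_2(\tau/b)$ and $\ell=k+1$; for $0\le i\le k$ set $b_i=2^ib$ and $c_i=3-i/\ell$
\State Draw a shared $U$ uniformly from $\{0,\dots,\tau-1\}$; set $\cG=U+\tau\mathbb Z$, and $z_s=0$ for $s\le0$
\For{$t=1$ to $T$}
\State Let $s$ and $s'$ be the largest elements of $\cG$ and of $U+b\mathbb Z$ that are less than $t$
\For{each client $m$ \textbf{in parallel}}
\State $\displaystyle y_{t,m}=z_s-\eta\sum_{i<k:\ t-s\le b_i}c_i\frac{\tau}{b_i}\,g(s-b_i,s]-\gamma\sum_{s'<r<t}g_{r,m}$
\State Play $x_{t,m}=\Pi(y_{t,m})$ and set $g_{t,m}=\nabla f(x_{t,m},\xi_{t,m})+L(y_{t,m}-x_{t,m})$
\EndFor
\If{$t\in\cG$ and $t<T$}
\State The server aggregates and broadcasts $g(t-b_i,t]$ for $0\le i\le k$, where $g_r=\avg g_{r,m}$
\State $z_t=\Pi(z_s-\eta\,g(s,t])$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each message consists of $\ell\le1+\log_2\tau$ vectors. The purpose of the pulses is as follows. Minibatch SGD pays for the squared norm of each block sum, which is excessive only when nearby gradients are positively correlated. A pulse is a bet on such correlation. Since it is placed at a random time, its expected gain is proportional to the correlation at its own scale. Summed over the scales, these gains refund the excess cost of minibatching.

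\paragraph*{Spatial and Temporal Heterogeneity.}
Define
\[
\zeta_t^2=\avg\sup_{x\in\X}\|\nabla f_{t,m}(x)-\nabla f_t(x)\|^2,\qquad
K_t^2=f_t(x^*)-\inf_{x\in\mathbb R^d}f_t(x).
\]
In \cite{fedsea} the supremum is outside the average and the infimum is over $\X$. Those quantities are no larger than ours, so our lower bounds hold for them too. The two versions of $K_t$ agree when $f_t$ has an unconstrained minimizer in $\X$. The position of the supremum matters only in Lemma~\ref{lem:local}.

\section{Theoretical Results}
\subsection{Assumptions}
For an adaptive adversary, the following conditions are required almost surely.

\begin{assumption}[Convexity and Smoothness]\label{as:smooth}
Every $f_{t,m}$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{as:noise}
For all $x\in\X$ and $\xi\sim D_{t,m}$, the vector $\nabla f(x,\xi)$ has mean $\nabla f_{t,m}(x)$ and total variance at most $\sigma_{t,m}^2$. With $\sigma_t^2=\avg\sigma_{t,m}^2$, we have $\sum_t\sigma_t^2\le T\sigma^2$.
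\end{assumption}

\begin{assumption}[Average Heterogeneity]\label{as:het}
$\sum_t\zeta_t^2\le T\zeta^2$ and $\sum_tK_t^2\le TK^2$.
\end{assumption}

These three assumptions are always in force. The next one is used only where stated.

\begin{assumption}[Feasible Gradient Step]\label{as:int}
$x^*-\nabla f_t(x^*)/L\in\X$ for every $t$.
\end{assumption}

Assumption~\ref{as:int} holds if $\X=\mathbb R^d$, if $K=0$, or if $\X$ contains the ball of radius $\max_t\|\nabla f_t(x^*)\|/L$ around $x^*$. It places no restriction on the iterates.

\subsection{The Minimax Regret}
For given $(d,\X,f)$, take the infimum over algorithms of the supremum of $\E[\Reg]$ over admissible adversaries. The \emph{minimax regret} is the supremum of this value over $(d,\X,f)$. Define
\[
\cB=LD^2+D\sqrt{T\Big(\frac{\sigma^2}{M}+LK^2\Big)},\qquad \nu^2=\zeta^2+\frac{\sigma^2}{\tau},\qquad G_0=LD\sqrt{\frac\tau T},
\]
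\[
p=1+\frac{\sqrt L\,K}{G_0},\qquad q=\frac{\nu}{G_0}.
\]
Here $\cB$ is the regret of a centralized learner. The ratio $p$ measures temporal variation, and $q$ measures how far one client's gradients over a round differ from the global ones.

\begin{theorem}\label{thm:main}
Let $M\ge2$, $1\le R\le T$, $L,D>0$, $K,\zeta\ge0$ and $0\le\sigma\le LD\sqrt{MT}$. Up to absolute constants, the minimax regret is
\[
\cB+LD^2\tau\,\Phi,
\]
where $\Phi$ is as follows.
\begin{enumerate}
\item[(A)] Under Assumption~\ref{as:int}, against an oblivious adversary, $\Phi=\log(1+\min\{p,q\})$.
\item[(B)] Under Assumption~\ref{as:int}, against an adaptive adversary, $\Phi=\min\{p,q,q^{2/3}\}$. The same holds against an oblivious adversary if the schedule must be a deterministic set fixed in advance.
\item[(C)] Without Assumption~\ref{as:int}, against either adversary, $\Phi=\min\{p,q\}$.
\end{enumerate}
\end{theorem}

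The restriction on $\sigma$ excludes only cases in which the regret is already $\Omega(LD^2T)$. The next corollary takes $LK^2=\sigma^2/M$, which is the threshold of mild temporal variation in \cite{fedsea}.

\begin{corollary}\label{cor:rounds}
Let $L=D=\sigma=\zeta=1$, $K^2=1/M$ and $2\le M\le T$, and fix a sufficiently large constant $C$. The least $R$ for which the minimax regret is at most $C\sqrt{T/M}$ has the order shown in Table~\ref{tab}.
\end{corollary}
\begin{proof}
Here $\cB\asymp\sqrt{T/M}$, $q\asymp\sqrt R$ and $\min\{p,q\}\asymp p=1+\sqrt{R/M}$. In the three settings, $\tau\Phi$ is of order
\[
\frac TR\log\Big(2+\frac RM\Big),\qquad \min\Big\{\frac TR+\frac T{\sqrt{RM}},\ \frac T{R^{2/3}}\Big\},\qquad \frac TR+\frac T{\sqrt{RM}}.
\]
Comparing each with $\sqrt{T/M}$ gives the claim.
\end{proof}

\begin{remark}[\textbf{Comparison with existing bounds}]
The branch $p$ is the rate of minibatch SGD. The branch $q^{2/3}$ is essentially the bound of \cite{fedsea} with an optimized step size. Part (B) shows that their $(MT)^{3/4}$ rounds cannot be improved by any deterministic schedule when $T\ge M^3$. Part (A) shows that a random schedule improves on it polynomially. Part (C) is a counterpart of the bound of \cite{wan} for averaged regret and data-dependent schedules, with sharp dependence on $K$, $\zeta$ and $\sigma$.
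\end{remark}

\subsection{Regret of \algo}
\begin{theorem}\label{thm:shift}
Suppose that the adversary is oblivious, Assumption~\ref{as:int} holds, and $\eta\le1/(400L\tau\ell)$. Then Algorithm~\ref{alg} satisfies
\begin{align}
\E[\Reg]&\le\frac{D^2}{2\eta}+\eta T\Big(\frac{2\sigma^2}{M}+8bLK^2\Big)&&\text{if }\gamma=0,\label{eq:g0}\\
\E[\Reg]&\le\frac{D^2}{2\eta}+\eta T\Big(\frac{42\sigma^2}{M}+48LK^2\Big)+2048L\eta^2b\tau T\nu^2&&\text{if }\gamma=16\eta.\label{eq:g1}
\end{align}
In particular, $b=1$, $\gamma=0$ and a suitable $\eta$ give
\begin{equation}\label{eq:simple}
\E[\Reg]=\mathcal O\Big(D\sqrt{T(\sigma^2/M+LK^2)}+LD^2\tau\log(2\tau)\Big).
\end{equation}
\end{theorem}

\begin{remark}[\textbf{No dependence on spatial heterogeneity}]
When $\gamma=0$ all clients play the same point. Thus \eqref{eq:simple} holds for each client separately, and its proof uses no bound on $\zeta$.
\end{remark}

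\begin{corollary}[Dynamic regret]\label{cor:dyn}
Let $\X$ lie in the ball of radius $D$ around $0$, and fix $u_1,\dots,u_T\in\X$ with $\sum_{t<T}\|u_{t+1}-u_t\|\le P_T$. Replace $x^*$ by $u_t$ in the regret, in $K_t$ and in Assumption~\ref{as:int}. Then Theorem~\ref{thm:shift} holds with $D$ replaced by $\sqrt{D^2+6DP_T}$.
\end{corollary}

\section{Analysis and Proofs}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Let $\E_t$ condition on the seed, the samples before step $t$, and the distributions chosen up to step $t$. For Algorithm~\ref{alg} put
\[
y_t=\avg y_{t,m},\qquad V_t=\avg\|y_{t,m}-y_t\|^2,
\]
and split the averaged gradient as
\[
g_t=a_t+e_t+\varepsilon_t,\qquad a_t=\nabla f_t(x^*),\quad e_t=\E_tg_t-a_t,\quad\varepsilon_t=g_t-\E_tg_t.
\]
The gradients depend on the offset $U$ through the plays. For an oblivious adversary, however, $a$ is deterministic. The noise $\varepsilon$ is a martingale difference sequence given $U$, and smoothness will pay for $e$.

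Norms and inner products of sequences are those of $\ell_2(\mathbb Z;\mathbb R^d)$. Smoothness and independence across clients give
\begin{equation}\label{eq:basic}
\|a\|^2\le2LK^2T,\qquad\E_t\|\varepsilon_t\|^2\le\sigma_t^2/M,\qquad\E\|\varepsilon\|^2\le N_\sigma:=T\sigma^2/M.
\end{equation}
All iterates are square integrable, since the mean gradients grow at most linearly. We also use the standard inequality for a convex $L$-smooth function $F$,
\begin{equation}\label{eq:coco}
F(x)-F(u)\le\langle\nabla F(x),x-u\rangle-\frac1{2L}\|\nabla F(x)-\nabla F(u)\|^2.
\end{equation}

\subsection{Intermediate Results}
\begin{lemma}[Regret decomposition]\label{lem:dec}
If Assumption~\ref{as:int} holds, or if all $y_{t,m}$ lie in $\X$, then
\[
\avg f_t(x_{t,m})-f_t(x^*)\le\langle a_t+e_t,y_t-x^*\rangle-\frac{\|e_t\|^2}{2L}+LV_t.
\]
\end{lemma}
\begin{proof}
Drop the index $t$ from the vectors. Let $v_m=y_m-x_m$, and let $\bar x$ and $\bar v$ denote averages over $m$. Put
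\[
\delta=\avg\nabla f_{t,m}(x_m)-a,\qquad W=\avg\|x_m-\bar x\|^2,\qquad C=\avg\langle v_m-\bar v,x_m-\bar x\rangle.
\]
Then $e=\delta+L\bar v$. Two applications of smoothness give
\[
\avg f_t(x_m)\le f_t(\bar x)+\frac L2W\le\avg\big[f_{t,m}(x_m)+\langle\nabla f_{t,m}(x_m),\bar x-x_m\rangle\big]+LW.
\]
By \eqref{eq:coco} and Jensen's inequality, the left side of the lemma is therefore at most
\begin{equation}\label{eq:dec1}
\langle a+\delta,\bar x-x^*\rangle-\frac{\|\delta\|^2}{2L}+LW.
\end{equation}
Since $v_m$ is normal to $\X$ at $x_m$, either hypothesis gives $\langle v_m,x_m-x^*+a/L\rangle\ge0$. Averaging yields $L\langle\bar v,\bar x-x^*\rangle+\langle\bar v,a\rangle+LC\ge0$. Add this to \eqref{eq:dec1} and substitute $\bar x=y-\bar v$. The result is
\[
\langle a+e,y-x^*\rangle-\Big(\frac{\|\delta\|^2}{2L}+\langle\delta,\bar v\rangle+L\|\bar v\|^2\Big)+L(W+C).
\]
The expression in large parentheses is at least $\|e\|^2/(2L)$. Monotonicity of the normal cone gives $C=\frac1{2M^2}\sum_{m,m'}\langle v_m-v_{m'},x_m-x_{m'}\rangle\ge0$. Hence $W+C\le W+2C\le V_t$.
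\end{proof}

\begin{lemma}[Consensus error]\label{lem:cons}
If $\gamma Lb\le1/6$, then $\sum_t\E V_t\le8\gamma^2b\tau T\nu^2$. This holds for either adversary and for each fixed value of $U$.
\end{lemma}
\begin{proof}
The map $F_{r,m}(y)=\nabla f_{r,m}(\Pi y)+L(y-\Pi y)$ is $2L$-Lipschitz, and $\E_rg_{r,m}=F_{r,m}(y_{r,m})$. The mean minimizes the average squared distance, so
\[
\avg\|\E_rg_{r,m}-\E_rg_r\|^2\le\avg\Big\|F_{r,m}(y_{r,m})-\frac1M\sum_{m'}F_{r,m'}(y_r)\Big\|^2\le8L^2V_r+2\zeta_r^2.
\]
Split $y_{t,m}-y_t=-\gamma\sum_{s'<r<t}(g_{r,m}-g_r)$ into a martingale and a sum of conditional means. This gives
\[
\E V_t\le2\gamma^2\sum_{s'<r<t}\E\big[\sigma_r^2+b(8L^2V_r+2\zeta_r^2)\big].
\]
Each $r$ occurs for at most $b$ values of $t$, and $16\gamma^2b^2L^2\le1/2$. Summing and rearranging gives $\sum_t\E V_t\le4\gamma^2bT(\sigma^2+2b\zeta^2)\le8\gamma^2b\tau T\nu^2$.
\end{proof}

\begin{lemma}[Dyadic Hardy inequality]\label{lem:hardy}
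For $b_i=2^ib$ and any vectors $v_1,v_2,\dots$ and $w_0,w_1,\dots$,
\[
\sum_i\frac{\|v_1+\dots+v_{b_i}\|^2}{b_i}\le6\sum_j\|v_j\|^2,\qquad
\sum_{j\ge1}\Big\|\sum_{i:\,j\le b_i}\frac{w_i}{\sqrt{b_i}}\Big\|^2\le6\sum_i\|w_i\|^2.
\]
\end{lemma}
\begin{proof}
The vectors $b_i^{-1/2}\mathbf 1_{[b_i]}$ have Gram matrix $(2^{-|i-i'|/2})_{i,i'}$. Its row sums are at most $(\sqrt2+1)/(\sqrt2-1)<6$. So the matrix with these vectors as rows, and its transpose, have squared operator norm at most $6$. Apply this to each coordinate.
\end{proof}

We also record two standard pathwise facts. Write $s(t)$ and $s'(t)$ for the values of $s$ and $s'$ at step $t$. The usual analysis of projected gradient descent gives
\begin{equation}\label{eq:anchor}
\sum_t\langle g_t,z_{s(t)}-x^*\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_{s\in\cG}\|g(s-\tau,s]\|^2.
\end{equation}
Expanding squares gives
\begin{equation}\label{eq:localid}
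-\gamma\sum_t\Big\langle g_t,\sum_{s'(t)<r<t}g_r\Big\rangle=\frac\gamma2\Big(\|g\|^2-\sum_{s\in U+b\mathbb Z}\|g(s-b,s]\|^2\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:shift} (Random Synchronization)}
Define the pulse operator $\cP$, which depends only on $U$, by
\[
(\cP v)_t=\sum_{i<k:\ t-s\le b_i}c_i\frac\tau{b_i}\,v(s-b_i,s]\qquad(s\in\cG,\ s<t\le s+\tau).
\]
Then $y_t=z_{s(t)}-\eta(\cP g)_t-\gamma\sum_{s'(t)<r<t}g_r$. We bound the contribution of each of these three terms to $\E\sum_t\langle a_t+e_t,y_t-x^*\rangle$. Each term is known before the samples of step $t$ are drawn, so in each we may use $a_t+e_t$ and $g_t$ interchangeably.

For $1\le B\le\tau$ put
\[
Q_B(v)=\frac\tau B\sum_{s\in\cG}\|v(s-B,s]\|^2,\qquad A_B=\frac1B\sum_{s\in\mathbb Z}\|a(s-B,s]\|^2.
\]
Let $\mathcal A=\sum_{i=0}^kA_{b_i}$ and $\mathcal E=\E\|e\|^2$. Note that $A_1=\|a\|^2$ and $A_B\le BA_1$. Every integer belongs to $\cG$ with probability $1/\tau$, and $a$ and $\sigma_t$ are deterministic. Hence
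\begin{equation}\label{eq:shiftavg}
\E Q_B(a)=A_B,\qquad\E Q_B(\varepsilon)\le N_\sigma.
\end{equation}

\paragraph*{The Anchor.}
By \eqref{eq:anchor}, \eqref{eq:shiftavg} and $Q_\tau(e)\le\tau\|e\|^2$,
\begin{equation}\label{eq:part1}
\E\sum_t\langle g_t,z_{s(t)}-x^*\rangle\le\frac{D^2}{2\eta}+\frac{3\eta}2\big(A_\tau+\tau\mathcal E+N_\sigma\big).
\end{equation}
The term $A_\tau$ can be of order $\tau\|a\|^2$. The pulses will cancel it.

\paragraph*{The Pulses.}
Since $a(s-B,s]+a(s,s+B]=a(s-B,s+B]$, polarization gives
\[
\sum_{s\in\mathbb Z}\big\langle a(s,s+B],a(s-B,s]\big\rangle=B(A_{2B}-A_B).
\]
Average over $U$ and sum by parts, using $c_0=3$, $c_{i-1}-c_i=1/\ell$ and $c_k\ge2$:
\begin{equation}\label{eq:gain}
\E\langle a,\cP a\rangle=\sum_{i<k}c_i(A_{b_{i+1}}-A_{b_i})=c_kA_\tau-3A_b+\frac{\mathcal A-A_b}{\ell}\ge2A_\tau-4A_b+\frac{\mathcal A}\ell.
\end{equation}
The surplus $\mathcal A/\ell$ will pay for the size of the pulses. Apply both parts of Lemma~\ref{lem:hardy} within each block of $\cG$, with $c_i\le3$. For every sequence $v$,
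\begin{equation}\label{eq:size}
\|\cP v\|^2\le54\tau\sum_{i<k}Q_{b_i}(v)\le(18\tau)^2\|v\|^2.
\end{equation}
The adjoint $\cP^*$ has the same form with time reversed: it places $c_i(\tau/b_i)\,v(s,s+b_i]$ on the steps in $(s-b_i,s]$. So the first inequality in \eqref{eq:size} holds for $\cP^*$ with forward windows, whose average over $U$ for $v=a$ is again $A_{b_i}$. Therefore
\[
\E\|\cP a\|^2\le54\tau\mathcal A,\qquad\E\|\cP^*a\|^2\le54\tau\mathcal A,\qquad\E\|\cP\varepsilon\|^2\le54\tau\ell N_\sigma.
\]
Conditioning on $U$ shows that $\E\langle a,\cP\varepsilon\rangle=0$. By Young's inequality,
\begin{align}
-\eta\E\langle a+e,\cP g\rangle
&=-\eta\E\langle a,\cP a\rangle-\eta\E\langle e,\cP^*a+\cP a+\cP\varepsilon\rangle-\eta\E\langle e,\cP e\rangle\notag\\
&\le-\eta\E\langle a,\cP a\rangle+\frac{\mathcal E}{4L}+162L\eta^2\tau(2\mathcal A+\ell N_\sigma)+18\eta\tau\mathcal E\notag\\
&\le\eta\Big(4A_b-2A_\tau+\frac{N_\sigma}2\Big)+\Big(\frac1{4L}+18\eta\tau\Big)\mathcal E.\label{eq:part2}
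\end{align}
The last step uses \eqref{eq:gain} and $\eta L\tau\ell\le1/400$.

\paragraph*{The Local Steps.}
They contribute nothing if $\gamma=0$. Let $\gamma=16\eta$. On each window in \eqref{eq:localid}, use $\|u+v+w\|^2\ge\frac12\|u\|^2-2\|v\|^2-2\|w\|^2$. Since $U$ is uniform modulo $b$,
\[
\E\sum_{s\in U+b\mathbb Z}\|g(s-b,s]\|^2\ge\frac{A_b}2-2\tau\mathcal E-2N_\sigma.
\]
Also $\E\|g\|^2\le3(A_1+\mathcal E+N_\sigma)$. So the expectation of \eqref{eq:localid} is at most
\begin{equation}\label{eq:part3}
\eta\big(24A_1-4A_b+40N_\sigma+40\tau\mathcal E\big).
\end{equation}

\paragraph*{Combining the Terms.}
Insert \eqref{eq:part1}, \eqref{eq:part2} and, if $\gamma>0$, \eqref{eq:part3} into Lemma~\ref{lem:dec}. The coefficient of $A_\tau$ is negative. The coefficient of $\mathcal E$ is at most
\begin{equation}\label{eq:slack}
-\frac1{2L}+\frac1{4L}+60\eta\tau\le-\frac1{10L}.
\end{equation}
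If $\gamma=0$, then $V_t=0$, and what remains is $D^2/(2\eta)+2\eta N_\sigma+4\eta A_b$. With $A_b\le bA_1$ and \eqref{eq:basic}, this proves \eqref{eq:g0}. If $\gamma=16\eta$, then $A_b$ cancels, and what remains is $D^2/(2\eta)+42\eta N_\sigma+24\eta A_1+L\sum_t\E V_t$. Lemma~\ref{lem:cons} now gives \eqref{eq:g1}. For \eqref{eq:simple}, take
\begin{equation}\label{eq:eta}
\eta=\min\Big\{\frac1{400L\tau\ell},\ \eta_0\Big\},\qquad\eta_0=\frac D{\sqrt{T(\sigma^2/M+LK^2)}}.
\end{equation}
This completes the proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor:dyn}]
Take $a_t=\nabla f_t(u_t)$. Lemma~\ref{lem:dec} holds with $u_t$ in place of $x^*$, and only the anchor term changes. Let $\hat u_t$ be the comparator at the first step in $[T]$ of the block containing $t$. On $\X$ we have $\big|\|z-u\|^2-\|z-u'\|^2\big|\le4D\|u-u'\|$. Hence \eqref{eq:anchor} holds against $\hat u_t$ with $D^2+4DP_T$ in place of $D^2$.

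Assumption~\ref{as:int} gives $\|a_t\|\le2LD$. Moreover, $\sum_t\|\hat u_t-u_t\|\le\tau P_T$ and $\|\hat u_t-u_t\|\le2D$. By Young's inequality,
\[
\sum_t\langle a_t+e_t,\hat u_t-u_t\rangle\le\frac{\|e\|^2}{10L}+7L\tau DP_T.
\]
The first term is absorbed by \eqref{eq:slack}, and the second is at most $DP_T/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Upper Bounds)}
For fixed $T$, both $p$ and $q$ are nonincreasing in $\tau$. Rounding $\tau$ up to a power of two therefore at most doubles the claimed bound, and any grid of that period has at most $R$ points in $[T-1]$. So assume that $\tau$ is a power of two. We will use the identities
\begin{equation}\label{eq:pq}
K^2T=(p-1)^2LD^2\tau,\qquad\nu^2T=q^2L^2D^2\tau.
\end{equation}
For an adaptive adversary $x^*$ is random. Replacing conditional mean gradients by stochastic gradients in the linearized regret then costs at most $\E\langle\sum_t\varepsilon_t,x^*\rangle\le D\sqrt{N_\sigma}\le\cB$.

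\begin{lemma}[Projected FedSEA]\label{lem:local}
Let the clients start at $0$, update $x_{t+1,m}=\Pi(x_{t,m}-\eta\nabla f(x_{t,m},\xi_{t,m}))$, and average their iterates every $\tau$ steps. For any $\X$ and either adversary, a suitable $\eta$ gives $\E[\Reg]\lesssim\cB+LD^2\tau q$.
\end{lemma}
\begin{proof}
Let $\eta\le1/(3L)$, and here write $g_{t,m}=\nabla f(x_{t,m},\xi_{t,m})$. Neither projection nor averaging increases $\avg\|x_{t,m}-x^*\|^2$. Hence
\[
\sum_t\avg\langle g_{t,m},x_{t,m}-x^*\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\avg\|g_{t,m}\|^2.
\]
Split $g_{t,m}$ into $\nabla f_{t,m}(x^*)$, the difference $\nabla f_{t,m}(x_{t,m})-\nabla f_{t,m}(x^*)$, and noise. Since $3\eta/2\le1/(2L)$, inequality \eqref{eq:coco} absorbs the difference, and
\begin{equation}\label{eq:own}
\E\sum_t\Big(\avg f_{t,m}(x_{t,m})-f_t(x^*)\Big)\le\frac{D^2}{2\eta}+\frac{3\eta T}2(2LK^2+\zeta^2+\sigma^2)+D\sqrt{N_\sigma}.
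\end{equation}

It remains to replace $f_{t,m}$ by $f_t$. Let $w_{t+1}=\Pi(w_t-\eta\nabla f_t(w_t))$, restarted at the clients' common iterate at the start of each block, and let $W_t=\avg\|x_{t,m}-w_t\|^2$. The map $x\mapsto x-\eta\nabla f_t(x)$ is nonexpansive. So within a block,
\[
\E_tW_{t+1}\le(1+1/\tau)W_t+\eta^2(2\tau\zeta_t^2+\sigma_t^2).
\]
As $(1+1/\tau)^\tau\le3$, this gives $\sum_t\E W_t\le6\eta^2\tau^2T\nu^2$. Since $\avg(f_t-f_{t,m})(w_t)=0$, the Cauchy--Schwarz inequality gives
\[
\E\sum_t\avg(f_t-f_{t,m})(x_{t,m})\le\E\sum_t\zeta_t\sqrt{W_t}\le\sqrt6\,\eta\tau T\nu^2.
\]
Add this to \eqref{eq:own} and use $\zeta^2+\sigma^2\le\tau\nu^2$. Optimizing over $\eta\le1/(3L)$ gives $\E[\Reg]\lesssim\cB+D\nu\sqrt{\tau T}$, and $D\nu\sqrt{\tau T}=LD^2\tau q$.
\end{proof}

\paragraph*{Setting (C).}
Lemma~\ref{lem:local} gives the branch $q$. For the branch $p$, run Algorithm~\ref{alg} with $U=0$, $b=\tau$ and $\gamma=0$. This is minibatch SGD, and all $y_{t,m}$ lie in $\X$. For $\eta\le1/(6L\tau)$, Lemma~\ref{lem:dec} and \eqref{eq:anchor} give
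\[
\E[\Reg]\le\frac{D^2}{2\eta}+\frac{3\eta}2(2\tau LK^2T+N_\sigma)+D\sqrt{N_\sigma}.
\]
With $\eta=\min\{1/(6L\tau p),\eta_0\}$ and \eqref{eq:pq}, this is $\mathcal O(\cB+LD^2\tau p)$.

\paragraph*{Setting (B).}
Only the branch $q^{2/3}$ with $q\ge1$ remains. Take $U=0$, $b=\tau$ and $\gamma=\eta\le1/(6L\tau)$. The block sums in \eqref{eq:anchor} and \eqref{eq:localid} cancel pathwise, leaving $D^2/(2\eta)+\eta\|g\|^2/2$. Lemmas~\ref{lem:dec} and~\ref{lem:cons} give
\[
\E[\Reg]\le\frac{D^2}{2\eta}+\frac{3\eta}2(2LK^2T+N_\sigma)+D\sqrt{N_\sigma}+8L\eta^2\tau^2T\nu^2.
\]
With $\eta=\min\{1/(6L\tau q^{2/3}),\eta_0\}$ and \eqref{eq:pq}, this is $\mathcal O(\cB+LD^2\tau q^{2/3})$. All three algorithms used so far have deterministic schedules, and their bounds hold against adaptive adversaries.

\paragraph*{Setting (A).}
If $q\le1$, then $\Phi\asymp q$ and Lemma~\ref{lem:local} suffices. Otherwise $h=\min\{p,q\}\ge1$. Let $b$ be the largest power of two not exceeding $\max\{1,\tau/h^2\}$. Then $\ell\le2+2\log_2h\lesssim\Phi$. With $\eta$ as in \eqref{eq:eta},
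\[
D^2/\eta+\eta T(\sigma^2/M+LK^2)\lesssim\cB+LD^2\tau\Phi.
\]
If $b=1$, bound \eqref{eq:g0} finishes the proof. Otherwise $b\le\tau/h^2$. If $h=p$, use \eqref{eq:g0}, whose remaining term is of order $\eta bLK^2T\le K^2T/p^2\le LD^2\tau$. If $h=q$, use \eqref{eq:g1}, whose remaining term is of order $L\eta^2b\tau T\nu^2\le T\nu^2/(Lq^2)=LD^2\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Lower Bounds)}
All the lower bounds come from one family of quadratic losses. The comparator gains from many random directions. A client can gain from a direction only after learning it, and the directions are hard to learn without synchronizing.

\paragraph*{The Construction.}
Choose integers $N,J\ge1$ and numbers $\lambda\in(0,L]$ and $\Gamma>0$, and put $\rho=D/\sqrt{2N}$. For each schedule $S$ choose a nonnegative array $(\psi_{t,i})_{t\in[T],i\in[N]}$ whose row $t$ depends only on $S\cap[t-1]$. With $I_t=\{i:\psi_{t,i}>0\}$, we require for every $t$ that
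\begin{equation}\label{eq:array}
|I_t|\le J,\qquad\psi_{t,i}\ge\lambda\rho\ \ (i\in I_t),\qquad\sum_i\psi_{t,i}^2\le\Gamma^2,\qquad\sum_{i\in I_t}(\psi_{t,i}-\lambda\rho)^2\le\lambda K^2.
\end{equation}
Since $M\ge2$, there are numbers $\alpha_m$ with $\sum_m\alpha_m=0$ and $1/2\le|\alpha_m|\le1$. Use pairs $(1,-1)$, and one triple $(1,-\frac12,-\frac12)$ if $M$ is odd.

Write $x\in\mathbb R^{Nn}$ as $(x^1,\dots,x^N)$ with $x^i\in\mathbb R^n$. Let $\theta_i$, $\omega_i$ and $Z_{t,m,i}$ be independent $\mathcal N(0,\mathrm{Id}_n/n)$ vectors. The sample $\xi_{t,m}$ consists of $I_t$ and the vectors
\[
\beta_{t,m,i}=\psi_{t,i}\Big(\theta_i+\frac{\zeta\alpha_m}{\sqrt2\,\Gamma}\,\omega_i\Big)+\frac\sigma{\sqrt J}Z_{t,m,i}\qquad(i\in I_t).
\]
The loss on a sample $(I,\beta)$ is $\sum_{i\in I}\big(\frac\lambda2\|x^i\|^2-\langle\beta_i,x^i\rangle\big)$. Each value of $(\theta,\omega)$ defines an adversary, with $Z$ as its sampling noise, and
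\[
f_t(x)=\sum_{i\in I_t}\Big(\frac\lambda2\|x^i\|^2-\psi_{t,i}\langle\theta_i,x^i\rangle\Big).
\]
This adversary is oblivious if the array does not depend on $S$, or if the algorithm's schedule is fixed in advance.

Suppose that a fixed schedule $S$ is imposed. The view of client $m$ at step $t$ is then jointly Gaussian with $\theta_i$, and the $n$ coordinates are independent and identically distributed. So the conditional mean of $\theta_i$ given the view has law $\mathcal N(0,\pi_{t,m,i}\mathrm{Id}_n/n)$ for some $\pi_{t,m,i}\in[0,1]$ that does not depend on $n$.

\begin{lemma}[Regret on Gaussian instances]\label{lem:gauss}
Suppose that for each $S$ there are numbers $\chi_{t,i}>\max_m\sqrt{\pi_{t,m,i}}$ for $i\in I_t$. Then, for every algorithm, some admissible adversary of the above form forces
\begin{align}
\E[\Reg]&\ge\min_S\sum_t\sum_{i\in I_t}\Big(\frac{\rho\psi_{t,i}}4-\frac{\chi_{t,i}^2\psi_{t,i}^2}{2\lambda}\Big)-o(1)&&\text{if }\X=\mathbb R^{Nn},\label{eq:lbfree}\\
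\E[\Reg]&\ge\min_S\sum_t\sum_{i\in I_t}\rho\psi_{t,i}\Big(\frac14-\sqrt2\,\chi_{t,i}\Big)-o(1)&&\text{if }\X=\{x:\max_i\|x^i\|\le\sqrt2\rho\}.\label{eq:lbbox}
\end{align}
Here $o(1)\to0$ as $n\to\infty$, uniformly over algorithms.
\end{lemma}
\begin{proof}
Let $E_1$ be the event that all $\|\theta_i\|^2$ and $\|\omega_i\|^2$ lie in $[1/2,2]$. Its probability tends to one. On $E_1$, the point $u=(\rho\theta_i)_{i\le N}$ lies in $\X$ and has norm at most $D$. By \eqref{eq:array}, the gradient variance is at most $\sigma^2$, we have $\zeta_t\le\zeta$, and
\[
f_t(u)-\inf f_t=\sum_{i\in I_t}\frac{(\psi_{t,i}-\lambda\rho)^2\|\theta_i\|^2}{2\lambda}\le K^2.
\]
Since $\sum_tf_t(x^*)\le\sum_tf_t(u)$, the adversary is admissible on $E_1$, and $\Reg\ge-TK^2$ there. Also, since $\psi_{t,i}\ge\lambda\rho$ for $i\in I_t$,
\begin{equation}\label{eq:comp}
\sum_tf_t(x^*)\le\sum_tf_t(u)\le-\sum_t\sum_{i\in I_t}\frac{\rho\psi_{t,i}}4.
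\end{equation}

Fix $S,t,m$ and $i\in I_t$, and let $x$ be the play of client $m$ at step $t$ when $S$ is imposed. Let $\hat\theta$ be the conditional mean of $\theta_i$ given the view. The residual $\theta_i-\hat\theta$ is Gaussian and independent of the view and the seed. Hence $\langle\theta_i,x^i\rangle\le(\|\hat\theta\|+Y)\|x^i\|$, where $Y$ is conditionally centered Gaussian with variance at most $1/n$. As $\|\hat\theta\|^2\to\pi_{t,m,i}$ in probability,
\begin{equation}\label{eq:corr}
\langle\theta_i,x^i\rangle\le\chi_{t,i}\|x^i\|
\end{equation}
with probability $1-o(1)$, uniformly over algorithms.

The number of tuples $(S,t,m,i)$ does not depend on $n$. So the event $E_2$ that \eqref{eq:corr} holds for all of them has probability $1-o(1)$. The actual run coincides with the run in which its realized schedule is imposed. On $E_2$, therefore, \eqref{eq:corr} holds for the actual plays, however the schedule was chosen.

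On $E_2$, block $i$ contributes at least $\frac\lambda2\|x^i\|^2-\chi_{t,i}\psi_{t,i}\|x^i\|$ to $f_t(x)$. This is at least $-\chi_{t,i}^2\psi_{t,i}^2/(2\lambda)$. On the constrained set it is also at least $-\sqrt2\rho\chi_{t,i}\psi_{t,i}$. With \eqref{eq:comp}, the two bounds hold pathwise on $E_1\cap E_2$. Since $\Reg\ge-TK^2$ on $E_1$, they hold up to $o(1)$ for $\E[\Reg\mid E_1]$, and hence for some fixed $(\theta,\omega)$ in $E_1$.
\end{proof}

We suppress the $o(1)$ terms from now on. Assumption~\ref{as:int} is automatic whenever we use \eqref{eq:lbfree}. It suffices to prove a lower bound for each term of the theorem separately. Put $G=\sqrt L\,K$ and $h=\min\{p,q\}$.

\paragraph*{Step 1: The Centralized Term.}
Take $N=T$, $J=1$, $\lambda=L$, $I_t=\{t\}$ and $\psi_{t,t}=\Gamma=L\rho+G$. No client has seen $\theta_t$ before step $t$, so $\chi_{t,t}$ may be arbitrarily small. Then \eqref{eq:lbfree} gives regret $\gtrsim T\rho(L\rho+G)\gtrsim LD^2+DG\sqrt T$.

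If $\sigma>0$, take instead $N=J=1$, $\psi_{t,1}=\Gamma=\sigma/(8\sqrt{MT})$ and $\lambda=\Gamma/\rho\le L$. Even $\omega$ and all $MT$ samples together explain at most a fraction $MT\Gamma^2/\sigma^2=1/64$ of the variance of $\theta_1$. With $\chi=1/4$, bound \eqref{eq:lbfree} gives regret $\gtrsim T\rho\Gamma\gtrsim D\sigma\sqrt{T/M}$.

Thus the minimax regret is $\gtrsim\cB$ in all settings. We always have $\Phi\le h\le p$ and $LD^2\tau p=LD^2\tau+DG\sqrt{\tau T}$. So the theorem follows if $\tau<64$ or $\nu=0$. Assume from now on that $\tau\ge64$ and $\nu>0$.

\paragraph*{Step 2: What One Client Can Learn.}
Call a pair $(t,i)$ with $i\in I_t$ \emph{revealed} if $S$ contains a step $s<t$ at or after the first step at which $i$ is active. Otherwise call it \emph{hidden}. For revealed pairs we take $\chi_{t,i}=\sqrt2$.

The remaining arrays all satisfy $J\sum_t\psi_{t,i}^2\le\tau\Gamma^2$. For a hidden pair, the only part of the view that is not independent of $\theta_i$ is the client's own earlier vectors $\beta_{r,m,i}$. If there are any, a sufficient statistic is $\sum_{r<t}\psi_{r,i}\beta_{r,m,i}/\sum_{r<t}\psi_{r,i}^2$. It equals $\theta_i$ plus an independent isotropic Gaussian vector of total variance at least
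\[
\frac{\zeta^2}{8\Gamma^2}+\frac{\sigma^2}{\tau\Gamma^2}\ge\frac{\nu^2}{8\Gamma^2}.
\]
Hence $\pi_{t,m,i}\le8\Gamma^2/\nu^2$, and for hidden pairs we take $\chi_{t,i}=3\Gamma/\nu$.

\paragraph*{Step 3: Sliding Windows.}
Let $J=\lfloor\tau/64\rfloor\ge\tau/128$ and $N=T-J+1\ge T/2$. Then
\begin{equation}\label{eq:scale}
N\rho^2=D^2/2,\qquad RJ\le N/32,\qquad L\rho\sqrt J\le G_0/8.
\end{equation}
Given positive weights $w_0,\dots,w_{J-1}$, set $\psi_{i+j,i}=w_j$, let all other entries be zero, and put $\Gamma^2=\sum_jw_j^2$. A new direction starts at each of the first $N$ steps, whatever the schedule, so the adversary is oblivious. One synchronization reveals at most $j$ pairs of the form $(i+j,i)$. For every $S$, at most $Rj\le Nj/(32J)$ such pairs are therefore revealed. Now \eqref{eq:lbfree} gives
\begin{equation}\label{eq:window}
\E[\Reg]\ge N\Big(\frac\rho4\sum_jw_j-\frac1{32J\lambda}\sum_jjw_j^2-\frac{9\Gamma^4}{2\lambda\nu^2}\Big).
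\end{equation}

First take $\lambda=L\min\{1,q\}$ and $w_j=\lambda\rho$. Then \eqref{eq:array} holds, and $\Gamma\le\nu/8$ by \eqref{eq:scale}. So
\[
\E[\Reg]\ge NJ\lambda\rho^2\Big(\frac14-\frac1{64}-\frac9{128}\Big)\gtrsim LD^2\tau\min\{1,q\}.
\]
If $h\le32$, then $\Phi\le32\min\{1,q\}$, and this proves all three lower bounds. Assume from now on that $h>32$. Then $G\ge hG_0/2$ and $\nu\ge hG_0$. We take $\lambda=L$ in the remaining steps, so the last condition in \eqref{eq:array} follows from the others and $\Gamma\le G$.

\paragraph*{Step 4: Setting (A).}
The first two terms of \eqref{eq:window} are balanced by harmonic weights. Put
\[
j_0=\lceil J/\sqrt h\,\rceil,\qquad w_j=\frac{2L\rho J}{j+j_0},\qquad H=\sum_{j=0}^{J-1}\frac1{j+j_0}\ge\log\Big(1+\frac J{j_0}\Big)\ge\log2.
\]
Then $w_j\ge L\rho$, and
\[
\Gamma^2\le8L^2\rho^2J^2/j_0\le8L^2\rho^2J\sqrt h\le G_0^2\sqrt h/8\le G^2.
\]
So \eqref{eq:array} holds. Multiplying the second and third bounds on $\Gamma^2$ gives $\Gamma^4/\nu^2\le L^2\rho^2J/h$. Also $\sum_jw_j=2L\rho JH$ and $\sum_jjw_j^2\le4L^2\rho^2J^2H$. Since $9/(2h)\le H/4$, bound \eqref{eq:window} yields
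\[
\E[\Reg]\ge NL\rho^2J\Big(\frac H2-\frac H8-\frac9{2h}\Big)\ge\frac{LD^2JH}{16}.
\]
If $\sqrt h\le J$, then $J/j_0\ge\sqrt h/2$, so $H\gtrsim\log(1+h)$ as required. If $\sqrt h>J$, then $\tau\le128\sqrt h$, and Step 1 already gives regret of order at least
\[
DG\sqrt T=\frac G{G_0\sqrt\tau}\,LD^2\tau\gtrsim h^{3/4}LD^2\tau\gtrsim LD^2\tau\log(1+h).
\]

\paragraph*{Step 5: Setting (C).}
Use sliding windows with $\Gamma=hG_0/64$ and constant weights $w_j=w=\Gamma/\sqrt J$. By \eqref{eq:scale}, $w\ge hL\rho/8\ge L\rho$. Also $\Gamma\le\min\{G,\nu/64\}$, so \eqref{eq:array} holds. At most $NJ/64$ of the $NJ$ active pairs are revealed. Bound \eqref{eq:lbbox} gives
\[
\E[\Reg]\ge NJ\rho w\Big(\frac14-\frac2{64}-\frac{3\sqrt2}{64}\Big)\ge\frac{NJ\rho w}8\gtrsim LD^2\tau h.
\]

\paragraph*{Step 6: Setting (B).}
Here $\Phi=\min\{p,q^{2/3}\}\ge h^{2/3}>10$. Divide time into epochs, ending an epoch at each synchronization and whenever it has lasted $\lfloor\tau\rfloor$ steps. There are at most $R+T/\lfloor\tau\rfloor+1\le4R$ epochs. Take $N=4R$ and $J=1$, so that $L\rho=G_0/\sqrt8$. During epoch $i$ only direction $i$ is active, with weight $\Gamma=\Phi G_0/8$.

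Then $L\rho\le\Gamma\le G$ and $\sum_t\psi_{t,i}^2\le\tau\Gamma^2$, so \eqref{eq:array} and the condition of Step 2 hold. Every active pair is hidden. Since $\Gamma^3\le\nu^2G_0/512$, bound \eqref{eq:lbfree} gives
\[
\E[\Reg]\ge T\Gamma\Big(\frac\rho4-\frac{9\Gamma^3}{2L\nu^2}\Big)\ge\frac{T\Gamma\rho}8\gtrsim\frac{TG_0^2}L\,\Phi=LD^2\tau\,\Phi.
\]
This adversary reacts only to past synchronization times. It is oblivious when the schedule is fixed in advance. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}
We determined the dimension-free minimax regret of online federated learning with smooth convex losses in the SEA model. The cost of limited communication grows logarithmically with the heterogeneity when the schedule is hidden from the adversary. It grows polynomially when the schedule is known, and linearly under general constraints. In the first case, a single random offset together with dyadic pulses reduces the communication needed for linear speedup from $(MT)^{3/4}$ to $\sqrt{MT}\log(2+T/M)$, which is optimal.

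Our guarantees hold in expectation, and the step sizes use the problem parameters. The lower bounds need a large dimension, and the one in part (C) uses a product of balls. We have not treated fixed dimension, comparators on the boundary of a single Euclidean ball, strongly convex losses, or partial participation.

\end{document}
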